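# A maximum principle for personalized PageRank in block model graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the entrywise concentration theorem of Chen, Zhang and Rohe for personalized PageRank (PPR) under the degree-corrected stochastic block model. After division by the observed degrees, the error at a node is a damped average of the errors at its neighbors, plus a sum of independent terms. The scalar Bernstein inequality and a maximum over nodes then give the theorem, with explicit constants and for every preference vector. No eigenvector perturbation or leave-one-out construction is used. For a single seed, a second short argument removes the dependence of the constants on the teleportation constant, except for one factor in the bound for adjusted PPR, where such uniformity is false. We also treat directed graphs and exact recovery.

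## 1 Introduction

Local clustering looks for the community of a seed node without reading the whole network. Personalized PageRank (Page et al., 1998) scores each node by the time spent there by a random walk that restarts at the seed with probability $\alpha$ at every step. Dividing the scores by the degrees gives the adjusted PPR vector, whose largest entries form the estimated cluster (Andersen et al., 2006). Since the method ranks individual nodes, its statistical analysis calls for entrywise error bounds.

Chen, Zhang and Rohe (2020), henceforth CZR, gave such bounds for block model graphs with logarithmic degrees. Let $p$ and $p^*$ be the PPR and adjusted PPR vectors of a graph on $N$ nodes, and let $\bar p$ and $\bar p^*$ be their population versions. Let $\delta$ be the average expected degree, and suppose that the ratio $\rho$ of the largest to the smallest expected degree is bounded. Their Theorem 2 states that if $\delta>c_0(1-\alpha)^2\log N$, then with probability $1-O(N^{-5})$,

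$$
\frac{\|p-\bar p\|_\infty}{\|\bar p\|_\infty}\le c_1(1-\alpha)\sqrt{\frac{\log N}{\delta}},
\qquad
\frac{\|p^*-\bar p^*\|_\infty}{\|\bar p^*\|_\infty}\le c_2(1-\alpha)\sqrt{\frac{\log N}{\delta}}.
\tag{1}
$$

Their proof treats $p$ as an eigenvector. It builds two auxiliary Markov chains for every node and compares stationary distributions through a perturbation theorem. This is the leave-one-out method of Chen et al. (2019), which remains in use for related ranking problems (Lee et al., 2026).

Another line of work treats PageRank as the solution of a linear system. The closest precedent for our argument is Avrachenkov et al. (2017, Section 4.2). They combine Bernstein's inequality with an $\ell_\infty$ bound on a resolvent to prove entrywise convergence in Chung–Lu graphs. Their result concerns a rank-one model, preference vectors with entries $O(1/N)$, and degrees above $\log^c N$ for some $c>1$. The idea of using $\ell_\infty$ stability in this problem is theirs. We apply it directly to $p^*-\bar p^*$, which removes those restrictions along with the spectral decomposition.

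Avrachenkov et al. (2018) and Li et al. (2019) prove $\ell_2$ bounds from spectral norm concentration, the latter also for walks of every length. For a single seed and fixed $\alpha$, such bounds already control the entrywise error. For a spread-out preference vector, the conversion can lose a factor of $\sqrt N$.

### 1.1 An illustrative calculation

Let $A$ be the adjacency matrix and $\bar A$ its expectation. Subtracting the two PPR equations gives

$$
p-\bar p=(1-\alpha)\big[A(p^*-\bar p^*)+(A-\bar A)\bar p^*\big].
\tag{2}
$$

The second term is easy, because $\bar p^*$ is deterministic. In the first term, both $A$ and $p^*$ depend on the graph, and this is the dependence that the leave-one-out construction is designed to break.

There is no need to break it. Divided by the degree of $v$, the $v$-th entry of $A(p^*-\bar p^*)$ is an average of errors, so it cannot exceed the largest error. The factor $1-\alpha$ then lets us absorb it into the left side.

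### 1.2 Main contributions

(a) Theorem 1 proves (1) for every $\alpha\in(0,1)$, every preference vector, and every graph with independent edges. Its proof, in Appendix A.2, amounts to one observation:

> *The largest error of the adjusted PPR vector is at most $1-\alpha$ times itself, plus the fluctuations of two sums of independent variables.*

(b) The constants in (a) depend on $\alpha$. Those of CZR depend on $\rho$, on a spectral gap, and on $\max_v\bar p_v/\min_v\bar p_v$, which is at least $\alpha N$ for a single seed. For a single seed, Theorem 2 gives constants that depend only on $\rho$ and the gap, so that $\alpha$ may vary freely with $N$. The one exception is the factor $1-\alpha$ in the second bound of (1), which cannot hold uniformly as $\alpha\to1$.

Section 2 fixes the notation. Section 3 collects facts about the population, none of which is needed for Theorem 1. Section 4 states the results, and Appendix A contains all proofs.

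## 2 Preliminaries

Let $G$ be an undirected graph on $V=\{1,\dots,N\}$, $N\ge2$, with adjacency matrix $A$, degrees $d_v=\sum_uA_{vu}$, and $D=\operatorname{diag}(d_v)$. We write $\mathbf 1$ for the all-ones vector, $e_v$ for a coordinate vector, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order.

### 2.1 Personalized PageRank

Fix a teleportation constant $\alpha\in(0,1]$ and put $\beta=1-\alpha$. A *preference vector* $\pi$ is a deterministic probability vector, and a single seed $s$ corresponds to $\pi=e_s$. Let $P=D^{-1}A$, with the convention that the walk stays put at an isolated node. The *PPR vector* is the unique solution of $p=\alpha\pi+\beta P^\top p$, and it is a probability vector.

When no node is isolated, the *adjusted PPR vector* is $p^*=D^{-1}p$. By the symmetry of $A$,

$$
p=\alpha\pi+\beta Ap^*,
\qquad\text{or equivalently}\qquad
Lp^*=\alpha\pi,\quad L=D-\beta A.
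\tag{3}
$$

### 2.2 Stochastic block model

We assume that the entries $A_{uv}$, $u\le v$, are independent Bernoulli variables. The degree-corrected stochastic block model (DC-SBM) of Karrer and Newman (2011) is the case

$$
\mathbb E A=\Theta Z\mathbf BZ^\top\Theta .
$$

Here $Z\in\{0,1\}^{N\times K}$ records the block memberships and $\mathbf B$ is the block connectivity matrix. The diagonal matrix $\Theta$ has positive entries $\theta_v$ that sum to one in each block.

A bar denotes an object computed from $\bar A=\mathbb EA$ in place of $A$. Thus (3) also holds for $\bar p$, $\bar p^*$ and $\bar L$, and (2) follows by subtraction. We assume $\bar d_{\min}>0$ and set

$$
\delta=\frac1N\sum_v\bar d_v,\qquad
\rho=\frac{\bar d_{\max}}{\bar d_{\min}},\qquad
\varepsilon=\sqrt{\frac{18\log N}{\bar d_{\min}}}\le\sqrt{\frac{18\rho\log N}{\delta}}.
\tag{4}
$$

## 3 Population Analysis of PPR

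Let $\lambda_2$ be the second largest eigenvalue of $\bar P$, and define the gap

$$
\gamma=1-\beta\max\{\lambda_2,0\}\in[\alpha,1].
$$

It is at least as large as the gap in the proof of CZR. It is bounded below, uniformly in $\alpha$, whenever $\lambda_2$ is bounded away from one.

**Lemma 1 (Properties of the population).**

(a) $\|\bar p^*\|_\infty\ge 1/(N\delta)$ and $\|\bar p^*\|_\infty\ge\alpha\|\pi\|_\infty/\bar d_{\max}$.

(b) The matrix $\bar L$ is positive definite, and
$$
\bar L^{-1}\preceq\frac{\mathbf 1\mathbf 1^\top}{\alpha N\delta}+\frac{I}{\gamma\,\bar d_{\min}}.
$$

(c) Under the DC-SBM, let $\mathbf P$ be $\mathbf B$ with its rows normalized to sum to one, and let $\mathbf p$ solve $\mathbf p=\alpha Z^\top\pi+\beta\mathbf P^\top\mathbf p$. Then
$$
\bar p=\Theta Z\mathbf p+\alpha(\pi-\Theta ZZ^\top\pi).
$$

Part (c) is the representation in Theorem 1 of CZR, with an added second term that accounts for walks of length zero. We use it only to interpret Corollary 1.

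## 4 Concentration of PPR in Random Graphs

The first theorem is the main result.

**Theorem 1 (Entrywise concentration).** *Let $\alpha\in(0,1]$ and let $\pi$ be any preference vector. If $\varepsilon\le1/2$, then with probability at least $1-4N^{-5}$,*

$$
\frac{\|p-\bar p\|_\infty}{\|\bar p\|_\infty}\le\frac{7\rho\,(1-\alpha)\,\varepsilon}{\alpha},
\qquad
\frac{\|p^*-\bar p^*\|_\infty}{\|\bar p^*\|_\infty}\le\frac{4\varepsilon}{\alpha}.
$$

*In particular, for every $\alpha\in(0,1)$, statement (1) holds with*

$$
c_0=\frac{72\rho}{(1-\alpha)^2},\qquad
c_1=\frac{30\rho^{3/2}}{\alpha},\qquad
c_2=\frac{17\rho^{1/2}}{\alpha(1-\alpha)}.
$$

Theorem 1 places no condition on the number of blocks, their sizes, or the spectrum of $\mathbf B$. The next theorem is needed only when $\alpha$ approaches zero or one as $N$ grows.

**Theorem 2 (Uniformity in the teleportation constant).** *Let $\pi=e_s$ and $\alpha\in(0,1]$, and assume*

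$$
\delta>\frac{1152\rho}{\gamma}(1-\alpha)^2\log N .
$$

*Then with probability at least $1-6N^{-5}$,*

$$
\frac{\|p-\bar p\|_\infty}{\|\bar p\|_\infty}\le\frac{14\rho^2(1-\alpha)\,\varepsilon}{\gamma^{3/2}},
\qquad\text{and, if }\varepsilon\le\tfrac12,\qquad
\frac{\|p^*-\bar p^*\|_\infty}{\|\bar p^*\|_\infty}\le\frac{8\rho\,\varepsilon}{\gamma^{3/2}}.
$$

*The condition $\varepsilon\le1/2$ is automatic when $\alpha\le1/2$.*

By (4), the first bound of (1) therefore holds on all of $(0,1]$, with constants depending only on $\rho$ and $\gamma$. The second holds in the same sense whenever $\alpha$ is bounded away from one.

That last restriction is necessary. At $\alpha=1$ we have $p=\bar p=e_s$, so $p_s^*-\bar p_s^*=1/d_s-1/\bar d_s$. This never vanishes if $\bar d_s$ is not an integer, whereas the right side of (1) is zero. By continuity, no $c_2$ independent of $\alpha$ works near $\alpha=1$.

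We now turn to clustering. For a nonempty proper subset $\mathcal C\subset V$, define the separation

$$
\Delta=\frac{\min_{v\in\mathcal C}\bar p^*_v-\max_{u\notin\mathcal C}\bar p^*_u}{\|\bar p^*\|_\infty}.
$$

**Corollary 1 (Exact recovery).** *Suppose that $\Delta>0$ and $\delta>4608\,\rho\,(\alpha\Delta)^{-2}\log N$. Let $\hat p$ be any approximation of $p$ with $|\hat p_v-p_v|\le\frac14\Delta\|\bar p^*\|_\infty\,d_v$ for all $v$. Then with probability at least $1-4N^{-5}$, the $|\mathcal C|$ largest entries of $D^{-1}\hat p$ are exactly those in $\mathcal C$.*

Two remarks relate this to Corollary 1 of CZR.

(i) CZR compute the separation from the block-level vector $\mathbf p$. By Lemma 1(c), their separation equals $\Delta$ when $\mathcal C$ is a block and $\pi_v=\theta_v$ on $\mathcal C$.

(ii) For a single seed the two quantities differ, and the block-level one does not guarantee recovery. Fix $\alpha\in(0,1)$ and take two equal blocks, with edge probability $200\log N/N$ within blocks and $100\log N/N$ between them. With probability tending to one, all degrees lie in $[1,225\log N]$ and the seed has a neighbor $u$ in the other block. Then (3) gives $p_u^*\ge\alpha\beta/(225\log N)^2$. Since $p$ sums to one, some $v$ in the seed's block has $p_v^*\le2/N$, so $u$ outranks $v$ for large $N$. Avrachenkov et al. (2018) describe this leakage through the neighbors of the seed.

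CZR also indicate that their theorem has a directed analogue, and the maximum principle gives one after a change of weights. In a directed graph, all entries of $A$ are independent, $P=(D^{\rm out})^{-1}A$, and $p^*=(D^{\rm in})^{-1}p$. Define $\rho$ and $\varepsilon$ with $\bar d_{\min}$ and $\bar d_{\max}$ taken over all expected in-degrees and out-degrees.

**Proposition 1 (Directed graphs).** *Let $w$ solve $w=\mathbf 1+\beta\bar P^\top w$, and put $W=\|w\|_\infty$. If $8\rho W\varepsilon\le1$, then for any preference vector, with probability at least $1-8N^{-5}$,*

$$
\frac{\|p-\bar p\|_\infty}{\|\bar p\|_\infty}\le8\rho W(1-\alpha)\,\varepsilon,
\qquad
\frac{\|p^*-\bar p^*\|_\infty}{\|\bar p^*\|_\infty}\le18\rho^2W\varepsilon .
$$

The entries of $w$ sum to $N/\alpha$, so $W\le1+\alpha^{-1}N\max_{u,v}\bar P_{uv}$. Under the directed DC-SBM, $\bar P_{uv}\le\theta_v^{\rm in}\le\rho/n_{\min}$, where $n_{\min}$ is the smallest block size. Thus $W$ is bounded for fixed $\alpha$, bounded $\rho$, and blocks of linear size.

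## 5 Discussion

Entrywise concentration of PPR needs very little from the random graph. For fixed $\alpha$, it is enough that $A$ acts like $\bar A$ on the two deterministic vectors $\mathbf 1$ and $\bar p^*$. Teleportation supplies all the stability, and the spectrum enters only when $\alpha$ tends to zero.

One case beyond the single-seed theorem is not settled here. For a general preference vector and $\alpha\to0$, we prove only Theorem 1, whose constants grow like $1/\alpha$. It would be interesting to replace $\alpha$ by $\gamma$ there with an equally short argument.

## Appendix A. Technical Proofs

### A.1 A concentration inequality

The only outside result we use is Bernstein's inequality (Tropp, 2012, Theorem 1.4). Let $Y_i$ be independent, centered, symmetric $n\times n$ matrices with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i^2\|\le\sigma^2$. Then for $x>0$,

$$
\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).
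$$

Suppose that $S=\sum_iX_i$, where the $X_i$ are independent, $0\preceq X_i\preceq RI$, and $\|\mathbb ES\|\le\mu$. Taking $Y_i=X_i-\mathbb EX_i$ and $\sigma^2=R\mu$ gives

$$
\mathbb P\big(\|S-\mathbb ES\|\ge t\mu\big)\le2n\,e^{-t^2\mu/(3R)},\qquad0<t\le1.
\tag{5}
$$

Only the proof of Theorem 2 uses $n>1$.

### A.2 Proof of Theorem 1

Put $m=\|\bar p^*\|_\infty$. For a deterministic $x\in[0,1]^N$, the entry $(Ax)_v$ is a sum of independent $[0,1]$-valued variables, and its mean is at most $\bar d_v$. By (5), it is within $\varepsilon\bar d_v$ of its mean except with probability $2N^{-6}$. Take $x=\mathbf 1$ and $x=\bar p^*/m$. With probability at least $1-4N^{-5}$,

$$
|d_v-\bar d_v|\le\varepsilon\bar d_v
\quad\text{and}\quad
\big|[(A-\bar A)\bar p^*]_v\big|\le\varepsilon\bar d_vm
\qquad\text{for all }v.
\tag{6}
$$

On this event $\bar d_v/2\le d_v\le3\bar d_v/2$, so no node is isolated. Let $h=\|p^*-\bar p^*\|_\infty$. Row $v$ of $A$ is nonnegative and sums to $d_v$, so (2) gives

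$$
|p_v-\bar p_v|\le\beta\,(d_vh+\varepsilon\bar d_vm).
\tag{7}
$$

Since $d_v(p_v^*-\bar p_v^*)=(p_v-\bar p_v)-(d_v-\bar d_v)\bar p_v^*$, dividing by $d_v$ yields

$$
|p_v^*-\bar p_v^*|\le\beta h+2\varepsilon m\,\frac{\bar d_v}{d_v}\le\beta h+4\varepsilon m .
$$

Taking the maximum over $v$ gives $h\le4\varepsilon m/\alpha$, which is the second bound.

Substituting this into (7), and using $\bar d_vm\le\rho\|\bar p\|_\infty$, gives the first:

$$
|p_v-\bar p_v|\le\beta\Big(\frac6\alpha+1\Big)\varepsilon\bar d_vm\le\frac{7\rho\beta\varepsilon}{\alpha}\|\bar p\|_\infty .
$$

The values of $c_0,c_1,c_2$ follow from (4). ∎

### A.3 Proof of Lemma 1

(a) We have $\sum_v\bar d_v\bar p_v^*=1$, and $\bar p\ge\alpha\pi$ entrywise.

(b) The symmetric matrix $\bar D^{-1/2}\bar L\bar D^{-1/2}$ is similar to $I-\beta\bar P$. It has eigenvalue $\alpha$ at the unit vector $\phi=\bar D^{1/2}\mathbf 1/\sqrt{N\delta}$, and its other eigenvalues are at least $\gamma$. Its inverse is therefore at most $\phi\phi^\top/\alpha+I/\gamma$. Multiply on both sides by $\bar D^{-1/2}$.

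(c) We have $Z^\top\Theta Z=I$, and hence $\bar P^\top=\Theta Z\mathbf P^\top Z^\top$. Let $q$ be the claimed expression. Then $Z^\top q=\mathbf p$, so

$$
\alpha\pi+\beta\bar P^\top q=\alpha\pi+\Theta Z(\mathbf p-\alpha Z^\top\pi)=q.
$$

By uniqueness, $q=\bar p$. ∎

### A.4 Proof of Theorem 2

Suppose first that $\alpha>1/2$. If $\varepsilon\le1/2$, both bounds follow from Theorem 1. If $\varepsilon>1/2$, note that $p-\bar p$ is $\beta$ times a difference of probability vectors, while $\|\bar p\|_\infty\ge\alpha>1/2$. Hence $\|p-\bar p\|_\infty\le\beta\le4\beta\varepsilon\|\bar p\|_\infty$.

Now let $\alpha\le1/2$, and keep $m$ and $h$ as in A.2. The assumption on $\delta$ gives $\eta:=2\varepsilon/\sqrt\gamma\le1/2$. We compare $L$ with $\bar L$ edge by edge, as in the sparsification argument of Spielman and Srivastava (2011). Write $L=\sum_{u\le v}A_{uv}M_{uv}$, where

$$
M_{uv}=e_ue_u^\top+e_ve_v^\top-\beta(e_ue_v^\top+e_ve_u^\top)\quad(u<v),
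\qquad M_{uu}=\alpha e_ue_u^\top .
$$

Each $M_{uv}$ is positive semidefinite, with $\mathbf 1^\top M_{uv}\mathbf 1\le2\alpha$ and $\operatorname{tr}M_{uv}\le2$. By Lemma 1(b),

$$
\|\bar L^{-1/2}M_{uv}\bar L^{-1/2}\|
\le\operatorname{tr}(\bar L^{-1}M_{uv})
\le\frac2{N\delta}+\frac2{\gamma\bar d_{\min}}
\le\frac4{\gamma\bar d_{\min}}=:R .
$$

The matrix $S=\bar L^{-1/2}L\bar L^{-1/2}$ has mean $I$, and $\eta^2/(3R)=6\log N$. By (5), $\|S-I\|\le\eta$ with probability at least $1-2N^{-5}$. Assume that this event and (6) both hold. Then $\|S^{-1}-I\|\le2\eta$, and (3) gives

$$
p_v^*-\bar p_v^*=\alpha\,e_v^\top\bar L^{-1/2}(S^{-1}-I)\bar L^{-1/2}e_s .
$$

By the Cauchy–Schwarz inequality and Lemma 1(a) and (b),

$$
h\le2\eta\,\alpha\max_u(\bar L^{-1})_{uu}
\le2\eta\Big(\frac1{N\delta}+\frac{\alpha}{\gamma\bar d_{\min}}\Big)
\le2\eta\Big(1+\frac\rho\gamma\Big)m
\le\frac{8\rho\varepsilon}{\gamma^{3/2}}\,m .
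$$

Substituting into (7) gives $|p_v-\bar p_v|\le13\rho^2\gamma^{-3/2}\beta\varepsilon\|\bar p\|_\infty$. ∎

### A.5 Proof of Corollary 1

By (4), $\varepsilon<\alpha\Delta/16$. On the event of Theorem 1,

$$
\|D^{-1}\hat p-\bar p^*\|_\infty\le\Big(\frac{4\varepsilon}\alpha+\frac\Delta4\Big)\|\bar p^*\|_\infty<\frac\Delta2\|\bar p^*\|_\infty .
$$

Every node of $\mathcal C$ therefore outranks every node outside it. ∎

### A.6 Proof of Proposition 1

Note that $w\ge\mathbf 1$, so $\varepsilon\le1/8$. Apply (5) as in A.2. With probability at least $1-8N^{-5}$, all in-degrees and out-degrees are within a factor $1\pm\varepsilon$ of their means, and

$$
\|(A-\bar A)^\top(\bar D^{\rm out})^{-1}y\|_\infty\le\rho\varepsilon\|y\|_\infty
\qquad\text{for }y\in\{\bar p,w\}.
$$

The degree bounds give $\|A^\top[(D^{\rm out})^{-1}-(\bar D^{\rm out})^{-1}]y\|_\infty\le3\rho\varepsilon\|y\|_\infty$. Adding the two estimates,

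$$
\|(P-\bar P)^\top y\|_\infty\le4\rho\varepsilon\|y\|_\infty\qquad\text{for }y\in\{\bar p,w\}.
$$

The choice $y=w$ shows that $\beta P^\top w\le w-\frac12\mathbf 1$ entrywise. Let $t=\max_v|p_v-\bar p_v|/w_v$. At a maximizing node $v$, the identity $p-\bar p=\beta P^\top(p-\bar p)+\beta(P-\bar P)^\top\bar p$ gives

$$
t\,w_v\le t\big(w_v-\tfrac12\big)+4\rho\beta\varepsilon\|\bar p\|_\infty .
$$

Hence $t\le8\rho\beta\varepsilon\|\bar p\|_\infty$, and the first bound follows from $\|p-\bar p\|_\infty\le tW$. Finally,

$$
|p_v^*-\bar p_v^*|\le\frac{2\|p-\bar p\|_\infty}{\bar d_{\min}}+2\varepsilon\bar p_v^*\le(16\rho^2W+2)\,\varepsilon\|\bar p^*\|_\infty ,
$$

which gives the second. ∎
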